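# Condensing, Voting and the Curse of Dimensionality: When Nearest-Neighbour Works

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the $K$-nearest-neighbour classifier ($K$-NN) can achieve in high dimension when training examples may be left out. The objects lie on the unit sphere of $\mathbb R^d$ and have a density bounded in $L^2$. The labels are arbitrary and the sample size $m$ is polynomial in $d$. Let $K=d^{\kappa+o(1)}=o(m)$, where $\kappa$ is not an integer. Then the smallest risk of $K$-NN on a subsample, and the smallest PAC-Bayesian bound on this risk, are both asymptotically equal to the risk of the best polynomial classifier of degree $\lfloor\kappa\rfloor$. The upper bound is obtained by showing that Hart's condensing rule with large $K$ is approximately a perceptron with a polynomial kernel. This rule learns every polynomial threshold function of degree $\ell$ as soon as $m/d^\ell\to\infty$, which is optimal among all learning algorithms. Without condensing, $K$-NN can need exponentially many examples even for $\ell=1$.

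## 1 Introduction

The $K$-*nearest-neighbour* classifier (Fix and Hodges, 1951) labels an object by a vote among the $K$ closest training objects. Its behaviour in fixed dimension, as the sample size $m$ grows, is well understood. The risk of 1-NN tends to a limit $R_{\rm NN}$ of at most twice the Bayes risk (Cover and Hart, 1967), and $K$-NN is consistent for slowly growing $K$ (Stone, 1977). However, these limits may set in only when $m$ is exponential in the dimension $d$. This happens even for uniformly distributed objects on a sphere whose classes are separated by a hyperplane.

Graepel and Herbrich (2021) proposed to explain the success of $K$-NN at small sample size by *redundancy*. They attach a coefficient from $\{-1,0,+1\}$ to each training object and view the resulting rules as kernel classifiers. A sparse prior then rewards solutions in which most coefficients vanish. They ask how redundancy depends on $K$ and whether this explains the preference for $K>1$. They also ask how redundancy can be determined in practice, and what part is played by the *margin* of the vote.

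We study these questions in high dimension. We count an example as redundant if it is left out and is still classified correctly. Graepel and Herbrich require the whole classifier to stay unchanged, but the weaker notion is essential here, because leaving examples out can turn a useless classifier into an optimal one. For objects on the sphere with a density bounded in $L^2$ we prove the following.

- **Condensing and voting together remove the curse of dimensionality.** Hart's (1968) rule stores an example only if the examples stored so far misclassify it. With $d^\ell\ll K\ll m$ it learns all polynomial threshold functions of degree $\ell$. No algorithm can do this with $m\ll d^\ell$.
- **The classical limits are reached at polynomial sample size.** With noisy labels the same rule attains $R_{\rm NN}$, up to the error of a polynomial approximation of degree $\ell$. If it also stores examples of small margin, it attains the Bayes risk in the same sense.
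- **The number of neighbours acts as a degree.** If $K\le d^{\ell+1-c}$ with $c>0$, then no selection and no relabelling of a polynomial sample does better than polynomials of degree $\ell$. This matches the upper bound for every distribution in our class.

Earlier guarantees for condensing are of a geometric nature. Gottlieb, Kontorovich and Nisnevitch (2014) keep a net whose size is exponential in the doubling dimension. Xue and Kpotufe (2018) and Kerem and Weiss (2023) obtain the nonparametric rates, whose exponents are of order $1/d$. The closest idea is due to Christiansen (2013), who bounds the store of Hart's 1-NN rule by a perceptron mistake bound. The passage from mistake bounds to sparsity and generalisation appears in Graepel, Herbrich and Williamson (2001). As far as we know, no earlier result gives a Euclidean nearest-neighbour rule polynomial sample complexity for all polynomial threshold functions of a given degree. Our risk formula resembles the staircase that Ghorbani, Mei, Misiakiewicz and Montanari (2021) found for kernel regression. There the degree is set by the sample size, whereas here it is set by $K$.

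Section 2 fixes the setting and recalls a PAC-Bayesian bound, and Section 3 defines the condensing rule. Section 4 approximates the vote by a polynomial kernel classifier. This is used in Section 5 to analyse the rule. Section 6 proves the matching lower bound, and Section 7 concludes.

All limits are taken as $d\to\infty$. The distribution, $m$ and $K$ may depend on $d$, while constants, including the degree $\ell$, do not. We write $a\ll b$ for $a/b\to0$, and $o_P(1)$ for a quantity that tends to zero in probability over the sample.

## 2 Learning with a prior over subsamples

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. We write $\|\cdot\|_q$ for the norm of $L^q(\sigma)$ and omit the index when $q=2$. The examples $(x_1,y_1),\dots,(x_m,y_m)$ are iid copies of $(X,Y)$, where $Y\in\{-1,+1\}$. Our only assumption on the distribution is that

$$X\text{ has a density }p\text{ with respect to }\sigma\text{ and }\|p\|\le B,$$

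for a constant $B$. This covers $\sigma$ conditioned on any set of measure at least $B^{-2}$. It also covers mixtures of Gaussians with identity covariance and bounded means, normalised to unit length. We shall often use the consequences $\mathbf E|h(X)|\le B\|h\|$ and $\mathbf P(X\in E)\le B\sigma(E)^{1/2}$.

The risk of a classifier $g$ is $R(g)=\mathbf P(g(X)\ne Y)$. Let $\eta(x)=\mathbf E[Y\mid X=x]$ and $h^*=\operatorname{sign}\eta$, with $\operatorname{sign}0=1$. Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$, restricted to the sphere. We compare with

$$R^*=R(h^*),\qquad R_{\rm NN}=\tfrac12\mathbf E[1-\eta(X)^2],\qquad R_\ell=\inf_{F\in\mathcal P_\ell}R(\operatorname{sign}F).$$

Suppose that each $\alpha\in\{-1,0,+1\}^m$ under consideration specifies a classifier $g_\alpha$ that depends only on the examples in the support of $\alpha$. Let $s\ge1$ be the size of the support, and let $\widehat R(\alpha)$ be the error rate on the other $m-s$ examples. Give $\alpha$ the prior weight $1/(m\binom ms2^s)$ and put

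$$\operatorname{pen}(s)=\sqrt{\frac{\log\big(m\binom ms2^s\big)+\log\frac2\delta}{2(m-s)}},\qquad \mathcal B(\alpha)=\widehat R(\alpha)+\operatorname{pen}(s).$$

For $s=m$ put $\mathcal B(\alpha)=1$. The following compression bound is standard (Littlestone and Warmuth, 1986; Graepel, Herbrich and Shawe-Taylor, 2005).

**Theorem 1.** *With probability at least $1-\delta$, all $\alpha$ with $s<m$ satisfy*
$$R(g_\alpha)\le\mathcal B(\alpha)\le R(g_\alpha)+2\operatorname{pen}(s).$$

Indeed, for fixed $\alpha$ the omitted examples are independent of $g_\alpha$. Hoeffding's inequality and a union bound weighted by the prior give the claim. From now on $\delta=1/m$, so that $\operatorname{pen}(s)\to0$ exactly when $s\ll m$.

## 3 The condensed $K$-nearest-neighbour classifier

Let $K$ be odd, and consider only $\alpha$ with support of size at least $K$. The *vote* $V_\alpha(x)$ is the sum of the $\alpha_i$ over the $K$ objects of the support that are closest to $x$ in Euclidean distance. We set $g_\alpha=\operatorname{sign}V_\alpha$. Distance ties have probability zero and will be ignored. A subsample $T$ with its original labels is identified with the vector that has $\alpha_i=y_i$ on $T$ and $\alpha_i=0$ elsewhere.

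The *condensing rule with margin $\gamma\ge0$* proceeds as follows.

1. Store the first $K$ examples.
2. Go through the remaining examples once. Store $(x_i,y_i)$ if $y_iV(x_i)\le\gamma$, where $V$ is the vote of the current store.
3. Among the successive stores, return the one, $\widehat\alpha$, with the smallest bound $\mathcal B$.

For $\gamma=0$ the first two steps are one pass of Hart's rule with $K$ neighbours. The algorithm runs in polynomial time and sees the objects only through comparisons of distances.

## 4 The $K$-NN classifier as a polynomial kernel classifier

We first collect some facts about spherical harmonics (see Atkinson and Han, 2012). Let $h_j$ denote the projection of a function $h$ onto the harmonics of degree $j$. Their dimension $N_j$ is non-decreasing in $j$, and $\binom dj\le N_j\le d^j$. Their reproducing kernel is $Z_j(x,x')=N_jQ_j(x\cdot x')$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$.

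A kernel $\phi(x,x')$ is *zonal* if it depends only on $x\cdot x'$. Its norms and integrals are taken in one argument. With $\hat\phi_j=\int\phi\,Q_j\,d\sigma$ we have

$$\phi=\sum_j\hat\phi_jZ_j,\qquad\|\phi\|^2=\sum_jN_j|\hat\phi_j|^2,\qquad\int h(x)\phi(x,\cdot)\,d\sigma(x)=\sum_j\hat\phi_jh_j.\tag{1}$$

Laplace's formula states that $Q_j(r)=\mathbf E(r+\mathrm i\sqrt{1-r^2}\,\Omega)^j$, where $\Omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The bracket has modulus at most $\min(1,|r|+|\Omega|)$. Hence for fixed $j$,

$$\sup_{i\ge j}|Q_i(r)|\le C_j(|r|+d^{-1/2})^j,\qquad d^{j/2}Q_j(t/\sqrt d)\to\mathrm{He}_j(t).\tag{2}$$

Here $\mathrm{He}_j$ is the monic Hermite polynomial and the convergence is coefficientwise. Splitting the integral for $\hat\phi_i$ at $|x\cdot x'|=d^{-1/2}\log d$ gives

$$\sup_{i\ge j}|\hat\phi_i|\le d^{-j/2+o(1)}\|\phi\|_1+2e^{-(\log d)^2/4}\|\phi\|.\tag{3}$$

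We also need two results on a polynomial $F$ of degree $j$ in a Gaussian vector $G$, normalised by $\mathbf EF(G)^2=1$. Its $L^q$ norm is at most $(q-1)^{j/2}$ for $q\ge2$ (Nelson, 1973). Moreover, $\mathbf P(|F(G)|\le t)\le Cj\,t^{1/j}$ (Carbery and Wright, 2001). Write $G\sim N(0,I/d)$ as an independent radius times a uniform direction, and extend each harmonic homogeneously. The first result gives

$$\|h_j\|_q\le q^{j/2}\|h_j\|\qquad(q\ge2).\tag{4}$$

Every fixed power of the radius tends to $1$ in $L^2$. So the second result shows that for each $\varepsilon>0$ there is $c=c(\varepsilon,\ell)>0$ such that, for large $d$,

$$\sigma\{|F|<c\|F\|\}\le\varepsilon\qquad\text{for all }F\in\mathcal P_\ell.\tag{5}$$

Now let $k_\theta(x,x')=\mathbf 1[x\cdot x'\ge r(\theta)]$ be the indicator of the cap of measure $\theta\in[0,1]$. Its coefficients, and its part of degree above $\ell$, are

$$\lambda_j(\theta)=\int_0^\theta Q_j(r(t))\,dt,\qquad\psi_\theta=k_\theta-\sum_{j\le\ell}\lambda_j(\theta)Z_j.$$

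By (1),

$$|\lambda_j(\theta)-\lambda_j(\theta')|\le\big(|\theta-\theta'|/N_j\big)^{1/2}.\tag{6}$$

The kernel $k_\theta$ is not positive definite in general. For small caps, however, its part of low degree is.

**Lemma 1.** *There is $\theta_0=\theta_0(\ell)\in(0,1)$ such that, for each fixed $\theta_1\in(0,\theta_0]$ and large $d$, the functions $\lambda_0,\dots,\lambda_\ell$ increase on $[\theta_1,\theta_0]$ and satisfy $\lambda_j(\theta)\ge\theta d^{-j/2}$ there.*

*Proof.* We have $\lambda_0(\theta)=\theta$. Let $z(t)$ be the upper $t$-quantile of the standard normal law. By (2), $d^{j/2}Q_j(r(t))\to\mathrm{He}_j(z(t))$ locally uniformly on $(0,1)$. The convergence also holds in $L^1(0,1)$, because the squared $L^2$ norms $d^j/N_j$ are bounded. Choose $\theta_0$ so that $\mathrm{He}_j(z(t))\ge2$ for all $t\le\theta_0$ and $1\le j\le\ell$. ∎

For a subsample $T$ of size $s$ with vote $V$, define

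$$U_j=\sum_{i\in T}y_iZ_j(\cdot,x_i),\qquad f=\sum_{j\le\ell}\lambda_j(K/s)\,U_j,\qquad\nu_0=\sqrt K+Kd^{-(\ell+1)/2}.$$

Thus $f$ is an expansion in a polynomial kernel. The next lemma says that it approximates the vote, however $T$ was selected.

**Lemma 2.** *Let $\ell\ge1$ and $K\ge d^\ell$. For fixed $C$ and $\varepsilon>0$ there is a constant $M$ such that, for large $d$, with probability at least $1-\varepsilon$ every subset $T$ of the first $CK$ examples with $|T|\ge K/\theta_0$ satisfies*

$$\max_{j\le\ell}\|U_j\|\le MK,\qquad\|V-f\|\le M\big(d^{-1/4}\|f\|+\nu_0\big).\tag{7}$$

*Proof.* Let $n=\lceil CK\rceil$, and let $\Psi$ map objects into a space with norm $|\cdot|_*$. The supremum of $|\sum_{i\le n}\alpha_i\Psi(x_i)|_*$ over $\alpha\in[-1,1]^n$ equals the supremum of $\sum_i|\Lambda\Psi(x_i)|$ over linear functionals $\Lambda$ of norm at most one. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991) therefore give

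$$\mathbf E\sup_\alpha\Big|\sum_i\alpha_i\Psi(x_i)\Big|_*\le n\sup_{|u|\le1}\big|\mathbf E[u(X)\Psi(X)]\big|_*+2\,\mathbf E\Big|\sum_i\epsilon_i\Psi(x_i)\Big|_*,$$

where the $\epsilon_i$ are independent random signs. For $\Psi(x')=Z_j(\cdot,x')$ in $L^2(\sigma)$, the right side is at most $nB+2\sqrt{nN_j}=O(K)$. Markov's inequality gives the first claim.

Next let $\Psi(x')$ be the function $(x,\theta)\mapsto\psi_\theta(x,x')$, with the norm $|\cdot|_*=\|\sup_\theta|\cdot|\,\|$. By (1),

$$\mathbf E[u(X)\psi_\theta(\cdot,X)]=\int_0^\theta\sum_{j>\ell}Q_j(r(t))\,(up)_j\,dt.$$

By (2), its norm is at most $B\int_0^1\sup_{j>\ell}|Q_j(r(t))|\,dt=O(d^{-(\ell+1)/2})$.

For fixed $x$, the process $\theta\mapsto\sum_i\epsilon_ik_\theta(x,x_i)$ runs through the partial sums of $n$ random signs. By Doob's inequality its maximum modulus has second moment at most $4n$. By (6), each subtracted term $\lambda_j(\theta)\sum_i\epsilon_iZ_j(\cdot,x_i)$ has expected norm at most $\sqrt n$. Hence

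$$\mathbf E\sup_\alpha\Big\|\sup_\theta\Big|\sum_i\alpha_i\psi_\theta(\cdot,x_i)\Big|\,\Big\|=O(\nu_0).\tag{8}$$

The same argument with $\ell=0$ bounds the corresponding quantity for $k_\theta-\theta$ by $O(\sqrt K+Kd^{-1/2})=O(Kd^{-1/2})$. We work on an event, provided by Markov's inequality, on which both bounds hold up to constants.

Let $\theta(x)$ be the measure of the smallest cap about $x$ that contains $K$ objects of $T$. Since $\sum_{i\in T}k_{\theta(x)}(x,x_i)=K$, we get $\|\theta(\cdot)-K/s\|=O(d^{-1/2})$. Furthermore,

$$V(x)-f(x)=\sum_{j\le\ell}\big[\lambda_j(\theta(x))-\lambda_j(K/s)\big]U_j(x)+\sum_{i\in T}y_i\psi_{\theta(x)}(x,x_i).$$

The last sum has norm $O(\nu_0)$ by (8). By (6), the $j$-th term of the first sum has norm at most $N_j^{-1/2}\|\theta(\cdot)-K/s\|^{1/2}\|U_j\|_4$. By (4) and Lemma 1 this is $O(d^{-1/4})\lambda_j(K/s)\|U_j\|$, which is $O(d^{-1/4})\|f\|$. ∎

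## 5 A PAC-Bayesian bound for condensed $K$-NN

By Lemma 2, storing a misclassified example is close to a perceptron update of $f$. Novikoff's (1962) argument does not apply directly. The initial store gives $f$ a norm that is far too large, and the error $d^{-1/4}\|f\|$ may exceed the whole signal of degree $\ell$. We show that anti-concentration makes the updates shrink $f$, one degree after another.

Let $H(F)=\mathbf E(1-YF(X))_+$ denote the hinge risk.

**Theorem 2.** *Let $\ell\ge1$ and $d^\ell\ll K\ll m$. Let $F\in\mathcal P_\ell$, which may depend on $d$, satisfy $\|F\|\le A$ for a constant $A$.*

*(a) For $\gamma=0$ the condensing rule achieves*
$$\mathcal B(\widehat\alpha)\le\min\big\{H(F),\;R_{\rm NN}+\mathbf E|\eta(X)-F(X)|\big\}+o_P(1).$$

*(b) For $\nu_0\ll\gamma\ll Kd^{-\ell/2}$ it achieves*
$$\mathcal B(\widehat\alpha)\le R^*+\mathbf E|h^*(X)-F(X)|+o_P(1).$$

*(c) If $\gamma=0$ and $Y$ is the sign of a polynomial in $X$ of degree at most $\ell$, then $\mathcal B(\widehat\alpha)=o_P(1)$.*

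*The same bounds hold for the risk $R(g_{\widehat\alpha})$.*

*Proof.* The last sentence follows from Theorem 1. For (c), let $Y=\operatorname{sign}F_0(X)$ with $\|F_0\|=1$. Then $H(AF_0)\le B\sigma\{|F_0|<1/A\}^{1/2}$, which by (5) is arbitrarily small for large $A$. Thus (c) follows from (a).

For (a) and (b), let $\rho$ be the asserted bound without its $o_P(1)$ term, and fix $\varepsilon\in(0,1)$. Put $\nu=\nu_0+\gamma$, so that $\nu\ll Kd^{-\ell/2}$. Extend the sample to an infinite iid sequence and let $T_s$ be the store of size $s$. Let $\tau$ be the first $s\ge K$ for which $T_s$ has risk at most $\rho+\varepsilon$.

For $s<\tau$, a new example is stored with probability at least $\varepsilon$. Given the stores up to $T_s$, the next stored example $(x,y)$ has the law of $(X,Y)$ conditioned on $YV(X)\le\gamma$. We write $\mathbf E_s$ for this expectation. Under it, the density of $x$ has norm at most $B/\varepsilon$.

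For any integer constant $C$, the store $T_{\min(\tau,CK)}$ is formed after at most $CK/\varepsilon\ll m$ examples in expectation. By Theorem 1 it therefore suffices to find $C$ with $\limsup\mathbf P(\tau>CK)=O(\varepsilon)$, where the implied constant depends only on $\ell$.

Markov's inequality and Lemma 2 give a constant $M=M(C,\varepsilon)$ such that, with probability at least $1-2\varepsilon$, all $T_s$ with $K/\theta_0\le s\le\min(\tau,CK)$ satisfy (7). Call $s$ *$C$-active* if $K/\theta_0\le s<\min(\tau,CK)$ and $T_s$ satisfies (7). This property is determined by the stores up to $T_s$.

*Step 1: the drift.* With $U_j$, $f$ and $V$ referring to $T_s$, define

$$W_s=\sum_{j\le\ell}\lambda_j(K/s)\|U_j\|^2.$$

Let $s$ be $C$-active. By Lemma 1 the weights are positive and decrease with $s$. The reproducing property and (6) give

$$W_{s+1}-W_s\le2yf(x)+\sum_{j\le\ell}\lambda_j(K/s)N_j\le2yf(x)+o(\nu_0).\tag{9}$$

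Since $yV(x)\le\gamma$, we have $yV(x)\le-|V(x)|+2\gamma$, and therefore

$$yf(x)\le-|f(x)|+2|V(x)-f(x)|+2\gamma.$$

By (5) and the bound on the density, $\mathbf E_s|f(x)|\ge c\|f\|$. Here $c>0$ depends on $\ell$, $B$ and $\varepsilon$, but not on $C$. With (7) we obtain, for large $d$,

$$\mathbf E_s[W_{s+1}-W_s]\le-c\|f\|+M'\nu,\tag{10}$$

where the constant $M'$ may depend on $C$.

*Step 2: one degree after another.* Put $w_j=K^2d^{-j/2}$ for $j\le\ell$, and $w_{\ell+1}=\nu^2d^{\ell/2}$. Choose an integer $C_0\ge1/\theta_0$ with $\varepsilon(C_0-1)\ge AB+2$.

We claim that for $j=0,\dots,\ell+1$ there are constants $C_j,A_j$ and a stopping time $s_j$ with the following property. Except with probability $O(\varepsilon)$, either $\tau\le C_jK$, or

$$C_0K\le s_j\le C_jK\quad\text{and}\quad W_{s_j}\le A_jw_j.\tag{11}$$

For $j=0$ take $s_0=C_0K$ and use (7). Suppose the claim holds for some $j\le\ell$. First choose an integer $C_{j+1}>C_j$ so large that

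$$6\sqrt{A_jC_{j+1}}\le\varepsilon c\,(C_{j+1}-C_j).\tag{12}$$

Let $s$ be $C_{j+1}$-active with $W_s>A_{j+1}w_{j+1}$, where $A_{j+1}$ is still to be chosen. By (6) and (7), the degrees above $j$, if there are any, contribute $O(w_{j+1})$ to $W_s$. For large $A_{j+1}$ this is at most $W_s/2$. Lemma 1 then gives

$$\|f\|^2\ge\frac{d^{-j/2}W_s}{2C_{j+1}}\ge\frac{A_{j+1}\nu^2}{2C_{j+1}},$$

because $d^{-j/2}w_{j+1}\ge\nu^2$. After enlarging $A_{j+1}$, the right side of (10) is at most $-c\|f\|/2$. By concavity of the square root,

$$\mathbf E_s\big[\sqrt{W_{s+1}}-\sqrt{W_s}\big]\le-\frac{c\|f\|}{4\sqrt{W_s}}\le-\frac{c\,d^{-j/4}}{6\sqrt{C_{j+1}}}.$$

Let $s_{j+1}$ be the first $s\ge s_j$ that is not $C_{j+1}$-active or has $W_s\le A_{j+1}w_{j+1}$. When (11) holds, $\sqrt{W_{s_j}}\le\sqrt{A_j}\,Kd^{-j/4}$. Optional stopping then bounds the conditional expectation of $s_{j+1}-s_j$ by $6\sqrt{A_jC_{j+1}}\,K/c$. By (12), $s_{j+1}<C_{j+1}K$ except with probability $\varepsilon$. A failure of (7) has probability at most $2\varepsilon$. This proves the claim.

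The potential $W_s$ controls the sum $L_s=\sum_{i\in T_s}y_iF(x_i)=\sum_{j\le\ell}\int U_jF\,d\sigma$. Indeed, Lemma 1 gives

$$|L_s|\le A\big(Cd^{\ell/2}W_s\big)^{1/2}\qquad(K/\theta_0\le s\le CK).\tag{13}$$

*Step 3: part (a).* Let $g$ be any classifier and $E=\{g(X)\ne Y\}$. From $1\le YF+(1-YF)_+$ we get $R(g)\le H(F)+\mathbf E[\mathbf 1_EYF]$. From $\mathbf 1_EY=(Y-g)/2$ we get

$$R(g)=R_{\rm NN}+\tfrac12\mathbf E[(\eta-g)\eta]\le R_{\rm NN}+\mathbf E|\eta-F|+\mathbf E[\mathbf 1_EYF].$$

Hence $\mathbf E_s[yF(x)]\ge\varepsilon$ for $s<\tau$. Each of the first $K$ terms of $L_s$ has mean at least $-AB$. All terms have bounded conditional second moments, by (4). By the martingale maximal inequality, with probability tending to one,

$$L_s\ge\varepsilon(s-K)-(AB+1)K\ge K\qquad\text{for }C_0K\le s\le\min(\tau,C_{\ell+1}K).$$

On the other hand, (11) and (13) give $|L_{s_{\ell+1}}|=O(\nu d^{\ell/2})\ll K$. So $\tau\le C_{\ell+1}K$, except with probability $O(\varepsilon)$.

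*Step 4: part (b).* Given $X$, the hinge risk of any value is at least $1-|\eta|$, and it is at least $1$ if the value has the wrong sign. Thus $H(V/\gamma)\ge R(\operatorname{sign}V)+R^*$, which is the inequality of Zhang (2004). Also $H(F)\le2R^*+\mathbf E|h^*-F|$. For $s<\tau$ it follows that

$$\varepsilon\le H(V/\gamma)-H(F)\le\mathbf E\big[\mathbf 1[YV\le\gamma]\,Y(F-V/\gamma)\big].$$

Hence $\mathbf E_s[y(V(x)-\gamma F(x))]\le-\varepsilon\gamma$.

Put $C=C_{\ell+1}+1$ and $\widetilde W_s=W_s-2\gamma L_s$. At a $C$-active $s$, (9) and (7) bound the drift of $\widetilde W_s$ by $-2\varepsilon\gamma+O(d^{-1/4})\|f\|+o(\gamma)$. By (10) the drift is also at most $-c\|f\|+O(\gamma)$. Use the first bound if $\|f\|\le\gamma\log d$, and the second otherwise. In both cases the drift is at most $-\varepsilon\gamma$ for large $d$.

By (13), $\widetilde W_s\ge-CA^2\gamma^2d^{\ell/2}$. When (11) holds, $\widetilde W_{s_{\ell+1}}=O(\gamma^2d^{\ell/2})$. The expected number of consecutive $C$-active steps from $s_{\ell+1}$ onwards is therefore $O(\gamma d^{\ell/2})\ll K$. So $\tau\le CK$, except with probability $O(\varepsilon)$. ∎

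To illustrate the theorem, let $\eta(x)$ be any fixed measurable function of finitely many coordinates of $\sqrt d\,x$ in an unknown orthonormal basis. Polynomials are dense in Gaussian $L^2$. So the approximation errors in (a) and (b) fall below any given tolerance at a degree that does not depend on $d$. The Cover–Hart limit and the Bayes risk are then approached at polynomial sample size, although almost all attributes are irrelevant. If $K=d^{\kappa+o(1)}$ with $\ell<\kappa<\ell+1$, one may take $\gamma=\sqrt K\log K$ in (b).

The sample size in (c) is optimal. Let $X$ be uniform and $Y=\operatorname{sign}F(X)$, where $F$ is a standard Gaussian element of the harmonics of degree $\ell$. Then $F(x)$ has variance $N_\ell$. Even given the real values $F(x_1),\dots,F(x_m)$, the conditional mean of $F$ has expected squared norm at most $m$. If $m\ll d^\ell$, every algorithm therefore has average risk $1/2-o(1)$.

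Condensing is also indispensable. Let $X$ be uniform, let $Y=+1$ exactly when the first coordinate of $X$ exceeds $d^{-1/2}$, and suppose that $\log m\ll d$. Condition on the test object $x$ and on all products $x\cdot x_i$, whose largest modulus tends to zero in probability. The components of the $x_i$ orthogonal to $x$ still have independent uniform directions. So the labels are independent, and each is positive with probability $\mathbf P(N(0,1)>1)+o(1)<0.16$. By Markov's inequality, the vote of the full sample is positive with probability at most $0.32$, whatever $K$ is. The expected risk is at least $0.158\cdot0.68-o(1)>0.1$.

## 6 The general case of arbitrary subsamples

We now show that no method of selection can make do with substantially fewer neighbours. The part of the vote of high degree turns out to be Gaussian noise, asymptotically independent of the label and of the part of low degree. The difficulty is to prove this for all $\alpha$ at once.

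Throughout this section $m\le d^{O(1)}$. All families of kernels and functions below are fixed before the sample is drawn. A *description* is a set $J\subseteq\{1,\dots,m\}$ together with a rule that computes a function $h\in L^2(\sigma)$ from $(x_i)_{i\in J}$. The decoupling in the next proof follows an idea of Bourgain (1999).

**Lemma 3.** *Take $d^{O(1)}$ triples $(\phi,a,b)$, where $\phi$ is a complex zonal kernel with $\|\phi\|\le a$ and $\sup_j|\hat\phi_j|\le b$, and $a\le d^{O(1)}b$. For each $s\le m$ take a list of at most $\exp(sd^{o(1)})$ descriptions. With probability tending to one, the following hold for all triples, all $s$ and all index sets $I$ with $|I|\le s$:*

$$\Big\|\sum_{i\in I}\phi(\cdot,x_i)\Big\|\le2a\sqrt s+sb\,d^{o(1)},\tag{14}$$

$$\Big|\int h\sum_{i\in I}\phi(\cdot,x_i)\,d\sigma\Big|\le\|h\|\big(o(1)\,a\sqrt s+sb\,d^{o(1)}\big).\tag{15}$$

*In (15), $(J,h)$ is any description in the $s$-th list with $J\cap I=\emptyset$.*

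*Proof.* Fix $\beta\in(0,1)$ and an integer $D\ge8$ with $a\le d^{D/8}b$ for all triples. Put $q=d^{\beta/D}$ and $b'=bd^\beta$.

First let $h$ be a fixed function of norm one. By (1), the component of degree $j$ of $\int h(x)\phi(x,\cdot)\,d\sigma(x)$ has norm at most $\min(b,aN_j^{-1/2})$. For $j\le\sqrt d$ we have $N_j\ge d^{j/2}$. By (4), the sum of the components with $j\le\sqrt d$ has $L^q$ norm at most

$$(D+1)\,b\,d^{\beta/2}+a\sum_{j>D}d^{-j/8}=O(bd^{\beta/2}).$$

The sum of the remaining components has $L^2$ norm at most $a\,d^{-\lfloor\sqrt d\rfloor/4}$. Markov's inequality and $\|p\|\le B$ give, for large $d$,

$$\mathbf P\Big(\Big|\int h\,\phi(\cdot,X)\,d\sigma\Big|>b'\Big)\le e^{-q}.$$

Add to the $s$-th list the complex conjugates of all sums $\sum_{i\in J}\phi(\cdot,x_i)$ with $|J|\le s$. The length of the list remains $\exp(sd^{o(1)})$. Given a triple and a description, call an index $i\notin J$ *exceptional* if $|\int h\,\phi(\cdot,x_i)\,d\sigma|>b'\|h\|$. Conditionally on $(x_i)_{i\in J}$, these events are independent.

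Put $\epsilon=q^{-1/2}$. The probability of more than $\epsilon s$ exceptional indices is at most $(me^{-q})^{\epsilon s}\le\exp(-s\sqrt q/2)$. By a union bound we may assume that this happens for no triple, no $s$ and no description.

For real $s\ge0$, let $\Delta(s)$ be the maximum of the left side of (14) over $|I|\le s$. Separating the exceptional indices shows that the left side of (15) is at most

$$\|h\|\big(sb'+\Delta(\epsilon s)\big).\tag{16}$$

Write $\phi_i=\phi(\cdot,x_i)$ and let $J$ be a uniformly random subset of $I$. Then

$$\Big\|\sum_{i\in I}\phi_i\Big\|^2=\sum_{i\in I}\|\phi_i\|^2+4\,\mathbf E_J\int\overline{\sum_{i\in J}\phi_i}\;\sum_{i\in I\setminus J}\phi_i\,d\sigma.$$

By (16), $\Delta(s)^2\le a^2s+4\Delta(s)\big(sb'+\Delta(\epsilon s)\big)$, and hence

$$\Delta(s)\le a\sqrt s+4sb'+4\Delta(\epsilon s).$$

We have $\Delta(s)=0$ for $s<1$, and $\epsilon\le1/64$ for large $d$. Induction gives $\Delta(s)\le2a\sqrt s+8sb'$. Insert this into (16) and let $\beta$ tend to zero slowly. ∎

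The next lemma says that, tested against a function from a family that is not too large, a selected subsample behaves like a fresh uniform one.

**Lemma 4.** *Fix $C,c>0$. For each $s\le m$ take at most $\exp(sd^{o(1)})$ functions $h$ with $\|h\|\le B$, and $d^{O(1)}$ pairs $(\varphi_+,\varphi_-)$ of real zonal kernels, each satisfying*

$$|\hat\varphi_0|+\|\varphi\|^2\le C/s,\qquad\sup_{j\ge1}|\hat\varphi_j|\le d^{-c}/s.$$

*Put $\mu_\pm=\int e^{\mathrm i\varphi_\pm}d\sigma$. Then, uniformly over $s$, over these functions and pairs, and over all $\alpha$ with support $T$ of size $s$,*

$$\int h\prod_{i\in T}e^{\mathrm i\varphi_{\alpha_i}(\cdot,x_i)}\,d\sigma=\Big(\int h\,d\sigma\Big)\prod_{i\in T}\mu_{\alpha_i}+o_P(1).$$

*Proof.* Let $\phi_\pm=e^{\mathrm i\varphi_\pm}-\mu_\pm$. The remainder $e^{\mathrm i\varphi}-1-\mathrm i\varphi$ has $L^1$ norm $O(1/s)$ and $L^2$ norm at most $2\|\varphi\|$. By (3), Lemma 3 applies to $\phi_\pm$ with $a=O(s^{-1/2})$ and $b=d^{-c'}/s$, for some $c'>0$. It applies in the same way to the centred kernels $\varphi-\hat\varphi_0$. Also $|1-\mu_\pm|=O(1/s)$.

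For $J\subseteq T$ write $\chi_J=\prod_{i\in J}e^{\mathrm i\varphi_{\alpha_i}(\cdot,x_i)}$ and $\mu_J=\prod_{i\in J}\mu_{\alpha_i}$. We must compare the values at $0$ and $1$ of

$$\Gamma(t)=\int h\prod_{i\in T}\big(\mu_{\alpha_i}+t\,\phi_{\alpha_i}(\cdot,x_i)\big)\,d\sigma.$$

Let $J$ contain each index of $T$ independently with probability $t$, and put $I=T\setminus J$. Then $\Gamma(t)=\mathbf E_J[\mu_I\int h\chi_J\,d\sigma]$ and

$$\Gamma'(t)=\frac1{1-t}\,\mathbf E_J\sum_{i\in I}\mu_{I\setminus\{i\}}\int h\chi_J\,\phi_{\alpha_i}(\cdot,x_i)\,d\sigma.$$

The functions $h\chi_J$ form a list of $\exp(sd^{o(1)})$ descriptions. For given $I$, the factor $\mu_{I\setminus\{i\}}$ depends only on $\alpha_i$ and has modulus at most one. Split $I$ by label and apply (15). This gives $|\Gamma'(t)|\le o(1)/(1-t)$.

By (14), applied with $|I|$ in place of $s$,

$$|\Gamma(1)-\Gamma(t)|\le B\,\mathbf E_J\Big(\Big\|\sum_{i\in I}\varphi_{\alpha_i}(\cdot,x_i)\Big\|+|1-\mu_I|\Big)=O(\sqrt{1-t}).$$

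Let first $d\to\infty$ and then $t\to1$. ∎

We can now state the main result.

**Theorem 3.** *Fix $\ell\ge0$ and $c>0$. If $K\le d^{\ell+1-c}$ and $K\le m\le d^{O(1)}$, then*

$$\min_\alpha R(g_\alpha)\ge R_\ell-o_P(1).$$

*Suppose in addition that $K\ll m$ and, if $\ell\ge1$, that $K\gg d^\ell$. Then*

$$\min_\alpha R(g_\alpha)=R_\ell+o_P(1)\qquad\text{and}\qquad\min_\alpha\mathcal B(\alpha)=R_\ell+o_P(1).$$

*Both equalities remain true if the minima are restricted to subsamples with their original labels.*

*Proof.* We begin with the upper bounds. For $\ell=0$, keep $K$ examples of the more probable class. For $\ell\ge1$, choose $F\in\mathcal P_\ell$ with $R(\operatorname{sign}F)\le\min(R_\ell+1/d,\,1/2)$. Conditioned on $Y=\operatorname{sign}F(X)$, the density of $X$ has norm at most $2B$. With probability tending to one, the sample contains at least $m/3$ examples from this conditional law.

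By Theorem 2(c), these examples contain a subsample whose bound tends to zero. Such a subsample has size $o_P(m)$ and conditional risk $o_P(1)$. Its unconditional risk is thus at most $R_\ell+o_P(1)$, and by Theorem 1 so is its bound on the whole sample. Since $\mathcal B(\alpha)\ge R(g_\alpha)$ for all $\alpha$ with probability tending to one, it remains to prove the first assertion.

*Step 1: reductions.* Passing to subsequences, we may assume that $K=d^{\kappa+o(1)}$. As $R_j$ is non-increasing in $j$, we may replace $\ell$ by $\lfloor\kappa\rfloor$ and adjust $c$. Thus

$$d^{\ell-o(1)}\le K\le d^{\ell+1-c}.$$

Let $\alpha$ have support $T$ of size $s$, and put

$$\bar\alpha=\frac1s\sum_{i\in T}\alpha_i,\qquad n=\min(K,s-K),\qquad\theta=\frac ns\le\frac12.$$

In the rest of the proof, $V(x)$ is the vote of the $n$ nearest neighbours of $x$ in $T$. If $n=K$, then $g_\alpha=\operatorname{sign}V$. Otherwise $g_\alpha(x)=\operatorname{sign}(s\bar\alpha-V(-x))$.

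With $w=\eta p$ we have $R(g)=\frac12(1-\int wg\,d\sigma)$. In the second case replace $w(x)$ by $-w(-x)$, which leaves the supremum below unchanged. It is then enough to show that, uniformly in $\alpha$,

$$\int w\operatorname{sign}(V-V_0)\,d\sigma\le\sup_{F\in\mathcal P_\ell}\int w\operatorname{sign}F\,d\sigma+o_P(1),\tag{17}$$

where $V_0=0$ in the first case and $V_0=s\bar\alpha$ in the second.

We prove (17) for each fixed $n$. It then holds uniformly for $n\le n_d$, for some sequence $n_d\to\infty$. We then prove it uniformly for $n\ge n_d$, for any such sequence.

*Step 2: few neighbours.* For $n=0$ the classifier is constant. Fix $n\ge1$ and an integer $L\ge2n$. Cut the cap of measure $\min(1,L/s)$ about $x$ into $L^3$ concentric shells of equal measure. Let $\mathbf c(x)$ record how many objects of $T$ with each label lie in each shell.

The characteristic function of $\mathbf c$ has the form treated in Lemma 4, with $\varphi_\pm$ linear combinations of the shell indicators. The hypotheses of the lemma hold by (3). Fourier inversion on the torus and dominated convergence give, for $h\in\{1,w\}$ and each fixed value $\mathbf c_0$,

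$$\int h\,\mathbf 1[\mathbf c=\mathbf c_0]\,d\sigma=\pi_\alpha(\mathbf c_0)\int h\,d\sigma+o_P(1).$$

Here $\pi_\alpha$ is the law of the counts for $s$ independent uniform objects with the labels $\alpha_i$.

Under $\pi_\alpha$, with probability $1-O(1/L)$ the cap contains at least $n$ objects and no shell contains two. There are finitely many such values $\mathbf c_0$, and each of them determines $V$. The left side of (17) is therefore at most $|\int w\,d\sigma|+O(L^{-1/2})+o_P(1)$. The first term is attained by a constant $F$. Let $L\to\infty$.

*Step 3: expanding the vote.* Now let $n\ge n_d$. We work on the event of Lemma 3 for the kernels $Z_j$, $j\le\ell$, and $\psi_{i/s}-\psi_{i'/s}$, $0\le i'<i\le s\le m$. The symbols $O_\sigma$ and $o_\sigma$ refer to convergence in measure with respect to the test object $x$, uniformly in $\alpha$.

For $|z|\le1/2$, expand the count and the centred vote in the cap of measure $\theta(1+z)$:

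$$S(z)=\sum_{i\in T}k_{\theta(1+z)}(x,x_i)=n(1+z)+n\sum_{j=1}^\ell\Lambda_j(z)u_j+\xi(z),$$

$$D(z)=\sum_{i\in T}(\alpha_i-\bar\alpha)k_{\theta(1+z)}(x,x_i)=n\sum_{j=1}^\ell\Lambda_j(z)v_j+\zeta(z).$$

Here $\xi$ and $\zeta$ are the same two sums with $\psi$ in place of $k$, and

$$\Lambda_j(z)=\frac{d^{j/2}\lambda_j(\theta(1+z))}{\theta},\qquad u_j=\frac{\sum_TZ_j(x,x_i)}{s\,d^{j/2}},\qquad v_j=\frac{\sum_T(\alpha_i-\bar\alpha)Z_j(x,x_i)}{s\,d^{j/2}}.$$

Apply (14) to each label class, with $a=\sqrt{N_j}$ and $b=1$. Since $s\ge d^{\ell-o(1)}$, we get

$$\|u_j\|+\|v_j\|\le d^{-j/2+o(1)}.\tag{18}$$

The functions $\Lambda_j$, and their derivatives of any fixed order, are bounded by $d^{o(1)}$. For $\Lambda_j$ itself this follows from (3). By (2), $\Lambda_j'$ is a polynomial with bounded coefficients in $t=\sqrt d\,r(\theta(1+z))$, and $|t|=O(\sqrt{\log d})$. Let $\varrho(t)\propto(1-t^2/d)^{(d-3)/2}$ be the density of $\sqrt d\,x\cdot x'$. Then $t'=-\theta/\varrho(t)$. This is bounded, because $\theta(1+z)\le3/4$ and the log-concave density $\varrho$ has increasing hazard rate. The higher derivatives are bounded inductively from $t''=-(t')^2(\log\varrho)'(t)$.

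Next we control $\xi$ and $\zeta$. Let $z,z'$ lie on the grid $\mathbb Z/n$, at distance $\Delta\le1$. By (3), the kernel $\psi_{\theta(1+z)}-\psi_{\theta(1+z')}$ admits $a=\sqrt{\theta\Delta}$ and $b=\theta\Delta\,d^{-(\ell+1)/2+o(1)}$. Since $n\le d^{\ell+1-c}$, (14) gives

$$\|\xi(z)-\xi(z')\|+\|\zeta(z)-\zeta(z')\|=O(\sqrt{n\Delta}).$$

In the same way $\|\xi(0)\|+\|\zeta(0)\|=O(\sqrt n)$.

Put $z_0=n^{-1/4}+d^{-1/4}$ and decompose the grid intervals around $[-z_0,z_0]$ dyadically. At each of the $O(\log n)$ scales, the largest increment has norm $O(\sqrt{nz_0})$. The total $O(\sqrt{nz_0}\log n)$ is $o(\sqrt n)$. Between neighbouring grid points, $S$ is monotone, $D$ changes by at most twice the change of $S$, and the smooth terms change by $O_\sigma(1)$. Hence

$$\sup_{|z|\le z_0}\big(|\xi(z)-\xi(0)|+|\zeta(z)-\zeta(0)|\big)=o_\sigma(\sqrt n).\tag{19}$$

By (18) and (19), $S(\pm z_0)=n(1\pm z_0+o_\sigma(z_0))$. Outside a set of vanishing measure there is therefore $z^*\in[-z_0,z_0]$ with $S(z^*)=n$. At this point $V=n\bar\alpha+D(z^*)$, and

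$$z^*=\Phi(z^*)+O_\sigma(n^{-1/2}),\qquad\text{where }\Phi(z)=-\sum_{j=1}^\ell\Lambda_j(z)u_j.$$

Outside a set of vanishing measure, $\Phi$ and $\Phi'$ are bounded by $d^{-1/2+o(1)}$. Note that $d^{-(\ell+1)/2+o(1)}\ll n^{-1/2}$. So the $\ell$-fold iterate $\tilde z=\Phi^{\circ\ell}(0)$ satisfies $z^*-\tilde z=O_\sigma(n^{-1/2})$, and by (18),

$$\sum_j\Lambda_j(z^*)v_j=\sum_j\Lambda_j(\tilde z)v_j+o_\sigma(n^{-1/2}).$$

Expand the last sum by Taylor's formula to order $\ell$ in the variables $u_j,v_j$. Give $u_j$ and $v_j$ the weight $j$. The remainder and all monomials of weight above $\ell$ are $O_\sigma(d^{-(\ell+1)/2+o(1)})$. The remaining monomials form a polynomial $\Pi\in\mathcal P_\ell$, and $\|\Pi\|=o(1)$ by (4) and (18). With (19) we arrive at

$$\frac{V-V_0}{\sqrt n}=F+\frac{\zeta(0)}{\sqrt n}+o_\sigma(1),\qquad F=\sqrt n\,(\bar\alpha+\Pi)-\frac{V_0}{\sqrt n}\in\mathcal P_\ell.\tag{20}$$

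*Step 4: the noise is independent.* Suppose first that $|\bar\alpha|>1/2$. If $V_0=0$, we have $V/n=\bar\alpha+o_\sigma(1)$. Otherwise $|V_0|>n$. In both cases the classifier is constant outside a set of vanishing measure, and (17) holds. So assume that $|\bar\alpha|\le1/2$.

We have $\|F\|\le3m$ and $\dim\mathcal P_\ell\le2d^\ell\le sd^{o(1)}$. In (20) we may therefore take $F$ from a non-random $1/d$-net of size $\exp(sd^{o(1)})$. Fix a finite partition of $\mathbb R$ into intervals $E$, and fix $\omega\in\mathbb R$. We apply Lemma 4 with

$$h=w^\pm\,\mathbf 1[F\in E],\qquad\varphi_\pm=\omega\,(\pm1-\bar\alpha)\,\psi_\theta/\sqrt n,$$

where $w^+$ and $w^-$ are the positive and negative parts of $w$. These kernels have mean zero and squared norm $O(1/s)$. By (3), their coefficients are at most $s^{-1}\sqrt n\,d^{-(\ell+1)/2+o(1)}\le d^{-c/3}/s$, as the lemma requires.

By (4), $\|\psi_\theta\|_4^4=O(\theta)$. Since $n\to\infty$, Lyapunov's central limit theorem gives

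$$\prod_{i\in T}\mu_{\alpha_i}=e^{-\omega^2\varsigma^2/2}+o(1),\qquad\varsigma^2=(1-\bar\alpha^2)\frac{\|\psi_\theta\|^2}\theta\le1.$$

The variance $\varsigma^2$ is bounded away from zero. Indeed, outside the cap, which is a set of measure at least $1/2$, the function $-\psi_\theta$ equals the polynomial $k_\theta-\psi_\theta$. By (5), $\|k_\theta-\psi_\theta\|=O(\|\psi_\theta\|)$, and the squares of these two norms sum to $\theta$.

Thus, under each measure $h\,d\sigma$, the characteristic function of $\zeta(0)/\sqrt n$ is within $o_P(1)$ of $\int h\,d\sigma$ times that of $N(0,\varsigma^2)$. This is uniform in $\alpha$ and $h$. By dominated convergence the same holds for test functions with integrable Fourier transform, and hence for distribution functions.

Now insert (20) and let the partition become finer and wider. The density of $N(0,\varsigma^2)$ is uniformly bounded and its tails are uniformly small. We obtain

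$$\int w\operatorname{sign}(V-V_0)\,d\sigma=\mathbf E_{G\sim N(0,1)}\int w\operatorname{sign}(F+\varsigma G)\,d\sigma+o_P(1).$$

For every value of $G$, the function $F+\varsigma G$ belongs to $\mathcal P_\ell$. This proves (17). ∎

Theorem 3 settles when almost the whole sample is redundant. Let $r_K$ be the maximum, over all subsamples, of the number of examples that are left out and correctly classified by $K$-NN on the subsample. Under the full hypotheses of the theorem,

$$r_K/m\to1\text{ in probability}\quad\Longleftrightarrow\quad R_\ell\to0,$$

because the left side says exactly that the smallest bound over subsamples tends to zero.

Every step of the staircase occurs. Let $X$ be uniform and let $Y$ be the sign of the product of its first $\ell\ge1$ coordinates, so that $R_\ell=0$. For $F\in\mathcal P_{\ell-1}$, the values of $YF$ sum to zero over the $2^\ell$ sign changes of these coordinates. Hence $R_{\ell-1}\ge2^{-\ell}$. The condensing rule learns this target when $d^\ell\ll K\ll m$. With $K\le d^{\ell-c}$, no subsample of any polynomial sample does.

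## 7 Conclusions and Future Work

We have shown that redundancy explains the success of nearest-neighbour classification in high dimension, provided that $K$ is large enough. The best PAC-Bayesian bound is asymptotically equal to the best risk. As $K$ grows, it descends through the values $R_0\ge R_1\ge R_2\ge\dots$. It becomes trivial again when $K$ approaches $m$, because at least $K$ examples must be kept. This gives the bound the bowl shape that Graepel and Herbrich hoped to explain. Once examples may be selected, a larger $K$ increases the capacity of the classifier, and this can be necessary even when the labels contain no noise.

Several questions remain. Our results are asymptotic in $d$ for fixed degree, and we have not optimised the dependence on the accuracy. We have not determined the best risk in the critical ranges $K=d^{\ell+o(1)}$, apart from the part $K\gg d^\ell$. Finally, the proofs use the fact that spherical harmonics diagonalise all cap kernels at once. It would be valuable to find a substitute for this fact for anisotropic data and for distances on structured objects.

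## References

Atkinson, K. and W. Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Bourgain, J. (1999). Random points in isotropic convex sets. In *Convex Geometric Analysis*, MSRI Publications 34.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Christiansen, E. (2013). An upper bound on prototype set size for condensed nearest neighbor. arXiv preprint.

Cover, T. and P. Hart (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13.

Fix, E. and J. Hodges (1951). Discriminatory analysis, nonparametric discrimination: consistency properties. USAF School of Aviation Medicine.

Ghorbani, B., S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.

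Gottlieb, L.-A., A. Kontorovich and P. Nisnevitch (2014). Near-optimal sample compression for nearest neighbors. arXiv:1404.3368.

Graepel, T. and R. Herbrich (2021). A PAC-Bayesian analysis of distance-based classifiers: Why nearest-neighbour works! arXiv preprint.

Graepel, T., R. Herbrich and J. Shawe-Taylor (2005). PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning* 59.

Graepel, T., R. Herbrich and R. C. Williamson (2001). From margin to sparsity. *Advances in Neural Information Processing Systems* 13.

Hart, P. (1968). The condensed nearest neighbor rule. *IEEE Transactions on Information Theory* 14.

Kerem, O. and R. Weiss (2023). On error and compression rates for prototype rules. *AAAI*. arXiv:2206.08014.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Littlestone, N. and M. Warmuth (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

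Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

Xue, L. and S. Kpotufe (2018). Achieving the time of 1-NN, but the accuracy of $k$-NN. *AISTATS*. arXiv:1712.02369.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics* 32.
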